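# Limits of strengthening the level packing model for the two-dimensional two-staged knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the worst-case linear programming (LP) bound of the level packing model for the two-dimensional two-staged knapsack problem can be improved by inequalities that use no new variables and do not depend on the nonnegative profits. The modified level packing model of Kang, Kim, Joung and Lee has integrality gap at least 4. We prove that one additional inequality lowers the gap to 3, and that reaching $3-\varepsilon$ on all instances with $n$ items requires $2^{\Omega(\varepsilon^2 n)}$ inequalities. The lower bound holds even if the inequalities may cut off integer solutions, provided that an optimal one always survives. The same construction shows that their ratio of 2 to the strip packing bound cannot be lowered by subexponentially many such inequalities. Their ratio of 4 to the staged pattern bound can be lowered to $2+\varepsilon$ by polynomially many, but not to a constant below 2.

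**Keywords** Two-dimensional two-staged knapsack problem · Level packing model · Valid inequalities · Integrality gap · Formulation size

## 1 Introduction

In the two-dimensional two-staged knapsack problem (2DK), a plate of height $H$ and width $W$ is first cut horizontally into *strips*, also called *levels*. Each strip is then cut vertically into items. Trimming is allowed and rotation is not. Each of the $m$ item types has a size, a nonnegative profit and a demand limit, and we seek the largest total profit $z^*$.

Lodi and Monaci [11] formulated the 2DK as the level packing model (LM). They compared it computationally with the strip packing model (PM), which uses the width patterns of Gilmore and Gomory [8]. Kang et al. [10] added a family of valid inequalities to LM, obtaining the modified level packing model (ML). They also adapted the staged pattern model (SM) from Mrad et al. [12]. Their Theorem 8 states that the LP-relaxation bounds satisfy

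$$z^*\le z^{\rm SM}_{\rm LP}\le z^{\rm PM}_{\rm LP}\le z^{\rm ML}_{\rm LP}\le 2z^{\rm PM}_{\rm LP}\le 4z^{\rm SM}_{\rm LP},$$

and they show that the constants are asymptotically tight for ML. We know of no later worst-case comparison of these models. Since ML was itself obtained by adding inequalities, we ask how much more this method can achieve.

Two earlier results are close to this question. Caprara and Monaci [2] proved that the one-dimensional *integer* knapsack problem on item areas has worst-case ratio 3 as a relaxation of the unstaged problem. That relaxation is NP-hard, and its continuous version has ratio at least 4. Faenza and Sanità [6] proved that approximating a knapsack polytope in its original space within a fixed factor close to 1 can require superpolynomially many inequalities. Their instance has one large item and many equal small ones, among which a profitable subset is hidden. We borrow this idea for our lower bound.

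We consider inequalities in the variables of LM that are chosen without knowledge of the profits. Both restrictions matter. Additional variables allow polynomial-size approximations of knapsack polytopes to any fixed accuracy [1], and profit-dependent cuts can recover Dantzig–Wolfe bounds [3]. Within this class, our contributions are as follows.

- We construct a plate and $n$ items for which no system of $2^{o(n)}$ inequalities achieves a constant ratio below 3 to $z^*$, or below 2 to either pattern-based bound. The system may include symmetry-breaking and dominance inequalities.
- We prove that ML attains the ratio 3 once we add the single inequality stating that at most one level is higher than $H/2$. Thus the step from 4 to 3 takes one inequality, while any further constant improvement takes exponentially many.
- We give $(m+1)^{O(1/\varepsilon^2)}$ valid inequalities that lower the ratio to $z^{\rm SM}_{\rm LP}$ from 4 to $2+\varepsilon$.

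Section 2 defines the models and the class of inequalities. Section 3 proves the lower and upper bounds, combines them in Theorem 8, and gives examples. Section 4 concludes.

## 2 Integer programming models and admissible inequalities

Type $i\in\{1,\dots,m\}$ has height $\hat h_i\le H$, width $\hat w_i\le W$, demand $d_i$ and profit $\hat p_i\ge0$, where $\hat h_1\ge\dots\ge\hat h_m$. We call all the data except the profits the *layout*. As in [10], different types may have the same size.

We list the $n=\sum_i d_i$ individual items in type order as $N=\{1,\dots,n\}$. Item $j$ has type $i(j)$ and data $h_j,w_j,p_j$, so $h_1\ge\dots\ge h_n$. We write $p(J)=\sum_{j\in J}p_j$, and similarly for other vectors. Also, $\alpha^+=\max\{\alpha,0\}$.

### 2.1 Level packing models

For $k\le j$, the binary variable $x_{jk}$ indicates that item $j$ is cut from the level defined by item $k$. The model LM is

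$$\text{maximize}\quad \sum_{j\in N}p_j\sum_{k\le j}x_{jk}\tag{1}$$

$$\text{subject to}\quad \sum_{k\le j}x_{jk}\le1,\quad j\in N,\tag{2}$$

$$\sum_{j>k}w_jx_{jk}\le(W-w_k)x_{kk},\quad k\in N,\tag{3}$$

$$\sum_{k\in N}h_kx_{kk}\le H.\tag{4}$$

The model ML also contains

$$x_{jk}\le x_{kk},\quad k<j.\tag{5}$$

We denote the feasible set of its LP-relaxation by $\mathcal P_{\rm ML}$. The model ML$^+$ is ML together with the obviously valid inequality

$$\sum_{k:\,h_k>H/2}x_{kk}\le1.\tag{6}$$

### 2.2 Pattern-based models

A *width pattern* is a nonzero $a\in\mathbb Z_+^m$ with $\hat w\cdot a\le W$ and $a\le d$. Let $\theta(a)$ be the first index in its support. A *height pattern* is a nonzero $b\in\mathbb Z^m_+$ with $\hat h\cdot b\le H$.

The LP-relaxation of PM maximizes $\sum_a(\hat p\cdot a)\chi_a$ over $\chi\ge0$ subject to

$$\sum_a a_i\chi_a\le d_i\quad(i=1,\dots,m),\qquad \sum_a\hat h_{\theta(a)}\chi_a\le H.$$

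The LP-relaxation of SM replaces the last constraint by

$$\sum_{a:\,\theta(a)=i}\chi_a\le\sum_b b_i\psi_b\quad(i=1,\dots,m),\qquad\sum_b\psi_b\le1,\qquad\psi\ge0.$$

### 2.3 Admissible inequalities

Fix a layout. A finite system $\mathcal F$ of linear inequalities in the variables $x_{jk}$ is *admissible* if, for every nonnegative profit vector, some optimal solution of LM satisfies $\mathcal F$. Let $z^{\mathcal F}_{\rm LP}$ be the maximum of (1) over the points of $\mathcal P_{\rm ML}$ that satisfy $\mathcal F$.

Every system of valid inequalities is admissible. An admissible system may also remove duplicate representations of a set of items, or solutions to which an item could be added. We place no restriction on its coefficients or on the time needed to find it.

## 3 Comparison of strengthened level packing models

### 3.1 A lower bound on the number of inequalities

Fix integers $t\ge4$ and $r\ge1$, and put $\gamma=1/t$ and $K=4t^2r$. For $c\in\mathbb R^{2K}$, let $\operatorname{top}_i(c)$ be the sum of the $i$ largest entries of $c$.

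Call $S\subseteq\{1,\dots,2K\}$ *regular* if $tr\le|S|\le3tr$. For $\alpha\in[0,1]$, define

$$\zeta(S,\alpha)=\alpha\mathbf 1_S+\delta\mathbf 1,\qquad \delta=\frac{\alpha r+\gamma K-\alpha|S|}{2K}.$$

The entries of $\zeta(S,\alpha)$ sum to $\alpha r+\gamma K$. Since $\gamma K=4tr$, we have $0\le\delta\le\gamma/2$ whenever $S$ is regular.

The first proposition says that a fixed linear function is unlikely to separate $\zeta(S,\alpha)$ from the combinations of an $r$-set with weight $\alpha$ and a $K$-set with weight $\gamma$.

**Proposition 1** *Let $S$ contain each index independently with probability $\gamma/4$. For fixed $c\in\mathbb R^{2K}$ and $\alpha\in[0,1]$, the probability that $S$ is regular and*

$$c\cdot\zeta(S,\alpha)>\alpha\operatorname{top}_r(c)+\gamma\operatorname{top}_K(c)$$

*is at most $e^{-r}$.*

*Proof* Adding a constant to all entries of $c$ changes both sides equally. We may therefore assume that the $K$th largest entry is 0. Then $P:=\operatorname{top}_K(c)=\sum_jc_j^+$, and for regular $S$,

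$$c\cdot\zeta(S,\alpha)\le\alpha\,c^+(S)+\gamma P/2.$$

It suffices to show that, with probability at least $1-e^{-r}$,

$$c^+(S)\le\operatorname{top}_r(c)+\gamma P/2.\tag{7}$$

Let $\tau\ge0$ be the $r$th largest entry of $c$. If $\tau=0$, then $\operatorname{top}_r(c)=P$ and (7) always holds. Otherwise, put $\varphi_j=\min\{c_j^+/\tau,1\}$. Then

$$c^+(S)\le\sum_j(c_j-\tau)^++\tau\varphi(S)=\operatorname{top}_r(c)+\tau(\varphi(S)-r).$$

Using $e^u-1\le2u$ on $[0,1]$, we obtain

$$\mathbb E\,e^{\varphi(S)}=\prod_j\Big(1+\frac\gamma4(e^{\varphi_j}-1)\Big)\le\exp\Big(\frac{\gamma P}{2\tau}\Big).$$

By Markov's inequality, $\varphi(S)>r+\gamma P/(2\tau)$ has probability at most $e^{-r}$. Outside this event, (7) holds. □

We now define the layout. The plate has $H=K$ and $W=K+1$. There are $n=4K+2$ types, each with unit demand:

| Items | Width | Height |
|---|---|---|
| $1$ | $1$ | $K-r$ |
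| $2$ | $K-r$ | $K-r$ |
| $T=\{3,\dots,2K+2\}$ | $1$ | $K-r$ |
| $U=\{2K+3,\dots,4K+2\}$ | $K+1$ | $1$ |

Item 2 competes with $T$ for the width of one level and with $U$ for the height of the plate. We show that a small system misses both conflicts at once.

**Proposition 2** *Let $\mathcal F$ be admissible for this layout, with $|\mathcal F|<e^r/4$. Then there is a nonzero profit vector for which*

$$z^{\mathcal F}_{\rm LP}\ge3\,\frac{t-2}{t+3}\,z^*,$$

*and there is a nonzero profit vector for which*

$$z^{\mathcal F}_{\rm LP}\ge2\,\frac{t-2}{t+3}\,z^{\rm PM}_{\rm LP}.$$

*Proof* Each of the following sets can be cut and fills the plate completely:

1. items 1 and 2, any $r$ items of $T$, and any $r$ items of $U$;
2. item 1, any $K$ items of $T$, and any $r$ items of $U$;
3. any $K$ items of $U$.

Each has only one representation in LM. Indeed, only one level of height $K-r>H/2$ fits, so all chosen items outside $U$ lie in the level defined by item 1. Each chosen item of $U$ needs a level of its own. If we give profit 1 to the members of such a set and 0 to the other items, its representation is the unique optimal solution. Hence all these representations satisfy $\mathcal F$.

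Let $c\cdot x\le\beta$ belong to $\mathcal F$, and put $c^T=(c_{j1})_{j\in T}$ and $c^U=(c_{jj})_{j\in U}$. The three kinds of sets give

$$\begin{aligned}
c_{11}+c_{21}+\operatorname{top}_r(c^T)+\operatorname{top}_r(c^U)&\le\beta,\\
c_{11}+\operatorname{top}_K(c^T)+\operatorname{top}_r(c^U)&\le\beta,\\
\operatorname{top}_K(c^U)&\le\beta.
\end{aligned}$$

Combining them with weights $1-2\gamma$, $\gamma$ and $\gamma$ yields

$$\begin{aligned}(1-\gamma)c_{11}+(1-2\gamma)c_{21}&+\big[(1-2\gamma)\operatorname{top}_r(c^T)+\gamma\operatorname{top}_K(c^T)\big]\\&+\big[(1-\gamma)\operatorname{top}_r(c^U)+\gamma\operatorname{top}_K(c^U)\big]\le\beta.\end{aligned}\tag{8}$$

Identify each of $T$ and $U$ with $\{1,\dots,2K\}$. For regular $S$, define $x^S$ by

$$x_{11}=1-\gamma,\quad x_{21}=1-2\gamma,\quad(x_{j1})_{j\in T}=\zeta(S,1-2\gamma),\quad(x_{jj})_{j\in U}=\zeta(S,1-\gamma),$$

with all other entries 0. The bounds $0\le\delta\le\gamma/2$ give nonnegativity, (2) and (5). Constraint (3) for $k=1$ and constraint (4) hold because

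$$(K-r)(1-2\gamma)+(1-2\gamma)r+\gamma K=Kx_{11},$$
$$(K-r)(1-\gamma)+(1-\gamma)r+\gamma K=K.$$

The other constraints (3) have left-hand side 0. Thus $x^S\in\mathcal P_{\rm ML}$.

Choose $S$ at random as in Proposition 1. Its size has mean $2tr$ and variance at most $2tr$. By Chebyshev's inequality, it fails to be regular with probability at most $2/(tr)\le1/2$. By (8) and two applications of Proposition 1, the probability that $S$ is regular and $x^S$ violates a given inequality of $\mathcal F$ is at most $2e^{-r}$. Since $1/2+2e^{-r}|\mathcal F|<1$, there is a regular $S$ such that $x^S$ satisfies all of $\mathcal F$. Fix it, and let $s=|S|\ge tr$.

Give profit $s$ to item 2, profit 1 to the copies of $S$ in $T$ and in $U$, and profit 0 to all other items. The point $x^S$ shows that $z^{\mathcal F}_{\rm LP}\ge3(1-2/t)s$.

A strip of height $K-r$ has profit at most $s+r+1$, since item 2 leaves room for only $r+1$ items of $T$. A solution with such a strip contains at most $r$ items of $U$. A solution without one has profit at most $s$. Therefore

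$$z^*\le s+2r+1\le(1+3/t)s,$$

which proves the first claim.

For the second claim, change the profits on $U$ to 0. Then $z^{\mathcal F}_{\rm LP}\ge2(1-2/t)s$. Every width pattern with positive profit now has height $K-r$, so

$$z^{\rm PM}_{\rm LP}\le(s+r+1)\frac K{K-r}\le\Big(1+\frac2t\Big)\frac{4t^2}{4t^2-1}\,s\le\Big(1+\frac3t\Big)s.$$

This proves the second claim. □

### 3.2 One inequality gives the ratio 3

In this subsection and the next, we scale the data so that $H=W=1$. Let $A_j=w_jh_j$. A set of items *fits in height $b$* if it can be partitioned into strips whose heights sum to at most $b$.

For $J\subseteq N$, let $\kappa(J)$ be the largest profit of a single strip made of items of $J$, and let

$$\mathcal K(J)=\{v\in[0,1]^J:w\cdot v\le1\}.$$

We use the classical description of the vertices of $\mathcal K(J)$ [5]. Each is either $\mathbf 1_T$ with $w(T)\le1$, or $\mathbf 1_T+\vartheta\mathbf 1_{\{l\}}$ with $l\notin T$, $0<\vartheta<1$ and $w(T)+\vartheta w_l=1$. In particular,

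$$p\cdot v\le2\kappa(J)\quad\text{for all }v\in\mathcal K(J).\tag{9}$$

The plan is to split a fractional solution after its first unit of total width. We bound the first part by putting a price on width, and the second by putting a price on area. Each price must work for a whole range of levels simultaneously. We begin with the price on width, which strengthens (9).

**Proposition 3** *For every $C\subseteq N$ there is $\mu\ge0$ such that, for all $J\subseteq N\setminus C$ and $v\in\mathcal K(J)$,*

$$p\cdot v+\mu(1-w\cdot v)+\sum_{j\in C}(p_j-\mu w_j)^+\le2\kappa(J\cup C).\tag{10}$$

*Proof* Put $\kappa_0=\kappa(C)$ and $\kappa=\kappa(J\cup C)\ge\kappa_0$. If $\kappa_0=0$, take $\mu=0$ and use (9).

Otherwise, start with $S=\emptyset$ and with $\mu$ larger than $\kappa_0$ and all ratios $p_j/w_j$. Decrease $\mu$ continuously, and insert each $j\in C$ into $S$ when $\mu$ reaches $p_j/w_j$. Tied items are inserted one at a time. The quantity $\mu(1-w(S))$ starts above $\kappa_0$ and would end at 0.

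Stop when this quantity equals $\kappa_0$, or just before the insertion of an item $i$ would take it below $\kappa_0$. In the former case, let $i$ be a fictitious item with $w_i=p_i=0$. With $\omega=w(S)$, we have

$$\mu(1-\omega)\ge\kappa_0\ge\mu(1-\omega-w_i),\qquad p_i=\mu w_i.$$

The sum over $C$ in (10) equals $E=p(S)-\mu\omega$. Also $\omega<1$, so $p(S)\le\kappa_0$. The left-hand side of (10) is affine in $v$, so it suffices to check the vertices of $\mathcal K(J)$.

Let $v=\mathbf 1_T$, and put $\Delta=1-w(T)-\omega$. The left-hand side is $p(T)+p(S)+\mu\Delta$.

- If $\Delta<0$, it is at most $p(T)+p(S)\le2\kappa$.
- If $0\le\Delta<w_i$, then $p(T\cup S)\le\kappa$ and $\mu\Delta\le p_i\le\kappa$.
- If $\Delta\ge w_i$, then $p(T\cup S)+p_i\le\kappa$ and $\mu(\Delta-w_i)\le\mu(1-\omega-w_i)\le\kappa$.

Now let $v=\mathbf 1_T+\vartheta\mathbf 1_{\{l\}}$ with $w\cdot v=1$. The left-hand side is $p(T)+\vartheta p_l+E$. If $S$ fits in one strip with $T$, or in one strip with $l$, this is at most $2\kappa$ because $E\le p(S)$.

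Otherwise, $1-w(T)<\omega$ and $w_l>1-\omega$. Hence $\vartheta<\omega/(1-\omega)$, and so $\mu\omega\ge\vartheta\kappa_0$. It follows that $E\le(1-\vartheta)\kappa_0$. The left-hand side is then at most $\kappa+\vartheta\kappa+(1-\vartheta)\kappa=2\kappa$. □

For the price on area, we use first-fit decreasing height packing [4]. Given a nonempty set $J$, take its items in index order. Put each in the first strip with enough remaining width, opening a new strip if there is none. Let $L_1(J),\dots,L_q(J)$ be the resulting strips and $g_1\ge\dots\ge g_q$ their heights. Define $D(J)=g_2+\dots+g_q$.

We need an area estimate of the kind usual in level packing (compare [2, 4]). Any $e\ge2$ of these strips, with heights $g'_1\ge\dots\ge g'_e$, contain items of total area at least

$$g'_2+\tfrac12(g'_3+\dots+g'_e).\tag{11}$$

To see this, fix $u\in(0,g'_2]$ and consider two of the strips that have height at least $u$. The first item of the later strip did not fit in the earlier one. So the items of height at least $u$ in these two strips have total width greater than 1. Averaging over pairs, the total width of items of height at least $u$ in the $e$ strips is at least half the number of those strips with height at least $u$. Integrating over $u$ gives (11).

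**Proposition 4** *If $D(J)>b\ge0$, then some $B\subseteq J\setminus L_1(J)$ fits in height $b$ and satisfies $A(J)+A(B)\ge b$.*

*Proof* By (11), $A(J)\ge(g_2+D(J))/2>(g_2+b)/2$. If $g_2\ge b$, take $B=\emptyset$. Otherwise, it suffices to find $B$ with $A(B)\ge(b-g_2)/2$. Let $f\ge2$ be the largest index with $g_2+\dots+g_f\le b$. Then $f<q$.

If $f=2$, then $L_2(J)$ and $L_3(J)$ together have area at least $g_3$ by (11). The one with larger area fits in height $b$ and has area at least $g_3/2>(b-g_2)/2$.

If $f\ge3$, take $B=L_2(J)\cup\dots\cup L_f(J)$. By (11) and $g_3\ge g_{f+1}$, we have $A(B)\ge(g_3+\dots+g_{f+1})/2>(b-g_2)/2$. □

**Proposition 5** *Let $s\in N$ satisfy $h_s\le1/2$. There is $\lambda\ge0$ with the following property. For every $b\in[0,1-h_s]$, some $B\subseteq\{s+1,\dots,n\}$ fits in height $b$ and satisfies*

$$\lambda b+\sum_{j\ge s}(p_j-\lambda A_j)^+\le z^*+2p(B).\tag{12}$$

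*Proof* If $\{s,\dots,n\}$ fits in height 1, take $\lambda=0$ and $B=\emptyset$.

Otherwise, sort these items by nonincreasing $p_j/A_j$. Let $G$ be the shortest initial segment that does not fit in height 1, and let $l$ be its last item. Put $I=G\setminus\{l\}$ and $\lambda=p_l/A_l$. Then $p_j-\lambda A_j\ge0$ on $G$, and the sum in (12) equals $E=\sum_{j\in I}(p_j-\lambda A_j)$.

Fix $b$. We construct sets $P\subseteq G$ and $B_1,B_2\subseteq G\setminus\{s\}$, not necessarily disjoint, such that:

- $P$ fits in height 1, and each of $B_1,B_2$ fits in height $b$;
- $I\subseteq P\cup B_1\cup B_2$;
- $A(P)+A(B_1)+A(B_2)\ge b$.

If $D(I)>b$, take $P=I$ and $B_2=\emptyset$, and obtain $B_1$ by applying Proposition 4 to $I$.

If $D(I)\le b$, take $P=L_1(I)\cup\{l\}$ and $B_2=I\setminus L_1(I)$. The set $P$ fits in two strips, each of height at most $1/2$. The set $B_2$ fits in height $b$, and $A(P)+A(B_2)=A(G)$. Since $G$ does not fit in height 1, we have $D(G)>1-h_s\ge b$. We obtain $B_1$ by applying Proposition 4 to $G$.

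In both cases $s\notin B_1\cup B_2$. Indeed, whenever $s$ belongs to $I$ or $G$, it has the smallest index there and is placed in the first strip.

The three properties give

$$p(P)+p(B_1)+p(B_2)\ge E+\lambda b.$$

Since $p(P)\le z^*$, the more profitable of $B_1$ and $B_2$ satisfies (12). □

**Proposition 6** $z^{\rm ML^+}_{\rm LP}\le3z^*$.

*Proof* Let $x\in\mathcal P_{\rm ML}$ satisfy (6). Put $\xi_j=\sum_{k\le j}x_{jk}$, $y_k=x_{kk}$ and $Y_k=y_1+\dots+y_k$, with $Y_0=0$. The objective value is $p\cdot\xi$. Summing (3) over the first $k$ levels gives

$$\sum_{j\le k}w_j\xi_j\le Y_k,\quad k\in N.\tag{13}$$

If $w\cdot\xi\le1$, then $p\cdot\xi\le2\kappa(N)\le2z^*$ by (9). Otherwise, let $s$ be the first index with $\sum_{j\le s}w_j\xi_j>1$. Then $Y_s>1$ by (13), so (6) implies $h_s\le1/2$.

Write $\xi=\xi'+\xi''$, where $\xi'\ge0$ is supported on $\{1,\dots,s\}$, $\xi''\ge0$ is supported on $\{s,\dots,n\}$, and $w\cdot\xi'=1$. Let $\ell\le s$ be the first index with $Y_\ell\ge1$, and define

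$$\eta_k=\min\{Y_k,1\}-\min\{Y_{k-1},1\}.$$

Then $\eta_k=y_k$ for $k<\ell$, $\eta_k=0$ for $k>\ell$, and $\sum_k\eta_k=1$.

We first bound $p\cdot\xi'$. For $k\le\ell$, let $J_k=\{k,\dots,\ell-1\}$. Put $v^k=(x_{jk}/y_k)_{j\in J_k}$ if $y_k>0$, and $v^k=0$ otherwise. Constraints (3) and (5) give $v^k\in\mathcal K(J_k)$. They also show that $\xi'$ agrees with $\sum_k\eta_kv^k$ on $\{1,\dots,\ell-1\}$, where each $v^k$ is extended by zeros. With $C=\{\ell,\dots,s\}$, it follows that

$$\sum_{j\in C}w_j\xi'_j=\sum_{k\le\ell}\eta_k(1-w\cdot v^k).$$

Take $\mu$ from Proposition 3 for this $C$. Since $0\le\xi'_j\le1$,

$$\begin{aligned}p\cdot\xi'&\le\sum_{k\le\ell}\eta_k\Big[p\cdot v^k+\mu(1-w\cdot v^k)+\sum_{j\in C}(p_j-\mu w_j)^+\Big]\\&\le\sum_{k\le\ell}\eta_k\,2\kappa(\{k,\dots,s\}).\end{aligned}\tag{14}$$

We next bound $p\cdot\xi''$. By (13), for every $k$,

$$\sum_{j\le k}w_j\xi''_j\le(Y_k-1)^+=\sum_{j\le k}(y_j-\eta_j).$$

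The heights are nonincreasing, so summation by parts and (4) give

$$\sum_jA_j\xi''_j\le\sum_kh_k(y_k-\eta_k)\le\sum_{k\le\ell}\eta_k(1-h_k).$$

Take $\lambda$ from Proposition 5. For $k\le\ell$, we have $1-h_k\le1-h_s$. Let $B_k$ be the set that Proposition 5 provides for $b=1-h_k$. Since $0\le\xi''_j\le1$,

$$\begin{aligned}p\cdot\xi''&\le\sum_{k\le\ell}\eta_k\Big[\lambda(1-h_k)+\sum_{j\ge s}(p_j-\lambda A_j)^+\Big]\\&\le\sum_{k\le\ell}\eta_k\big(z^*+2p(B_k)\big).\end{aligned}\tag{15}$$

A strip made of items of $\{k,\dots,s\}$ has height at most $h_k$ and is disjoint from $B_k$. It can therefore be cut from the plate together with $B_k$, which gives

$$\kappa(\{k,\dots,s\})+p(B_k)\le z^*.$$

Adding (14) and (15) yields $p\cdot\xi\le3z^*$. □

### 3.3 Approaching twice the staged pattern bound

We now approximate the convex hull of the height patterns. The inequalities below are closely related to dual feasible functions [7]. Rounding coefficients to obtain approximate formulations also appears in [6].

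Let $Z_i=\sum_{k:\,i(k)=i}x_{kk}$, and fix an integer $t\ge1$. Call type $i$ *high* if $\hat h_i>1/t$, and *low* otherwise. Choose $\rho\in\{0,1/t,\dots,2\}$ and $c\in\mathbb R^m$ such that:

- on the high types, $c$ is nonincreasing with values in $\{0,1/t^2,\dots,1\}$;
- on the low types, $c_i=\rho\hat h_i$.

For each choice, the system $\mathcal F_t$ contains the inequality

$$c\cdot Z\le R(c,\rho):=\max_b\{c\cdot b+\rho(1-\hat h\cdot b)\},\tag{16}$$

where $b$ ranges over zero and the height patterns supported on high types.

These inequalities are valid, because the low strips of an integer solution occupy at most the height left by its high strips. There are at most $(2t+1)(m+1)^{t^2}$ of them. Each right-hand side can be computed by listing at most $(m+1)^t$ vectors.

**Proposition 7** $z^{\mathcal F_t}_{\rm LP}\le(2+6/t)\,z^{\rm SM}_{\rm LP}$.

*Proof* By LP duality, there are $\pi,u\in\mathbb R^m_+$ and $\sigma\ge0$ such that $z^{\rm SM}_{\rm LP}=d\cdot\pi+\sigma$ and

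$$(\hat p-\pi)\cdot a\le u_{\theta(a)},\qquad u\cdot b\le\sigma$$

for all width patterns $a$ and height patterns $b$. Replacing a strip of a height pattern by one that is no higher gives another height pattern. We may therefore replace $u_i$ by $\max_{i'\ge i}u_{i'}$ and assume that $u$ is nonincreasing.

Put $p'_j=(p_j-\pi_{i(j)})^+$. Any strip made of items of $\{k,\dots,n\}$ has $p'$-profit at most $u_{i(k)}$. This follows by deleting its items with $p'_j=0$ and applying the dual constraint to the remaining pattern, if any.

Let $x\in\mathcal P_{\rm ML}$ satisfy $\mathcal F_t$. By (3), (5) and (9), we have $\sum_jp'_jx_{jk}\le2u_{i(k)}x_{kk}$ for each $k$. By (2), the objective value of $x$ is thus at most $d\cdot\pi+2u\cdot Z$. It remains to prove that $u\cdot Z\le(1+3/t)\sigma$.

If $\sigma=0$, then $u=0$. Otherwise, put $\bar u=u/\sigma$. Patterns with a single type give

$$\bar u_i\le1/\lfloor1/\hat h_i\rfloor\le\min\{1,2\hat h_i\}.$$

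Let $\rho^*\le2$ be the largest value of $\bar u_i/\hat h_i$ over the low types, or 0 if there are none. Round $\rho^*$ down to a multiple $\rho$ of $1/t$. On the high types, round $\bar u_i$ down to a multiple $c_i$ of $1/t^2$. This defines an inequality (16) with $\bar u_i\le c_i+\hat h_i/t$ for all $i$.

Consider any $b$ in (16). If there is a low type, let $i^*$ attain $\rho^*$, and add to $b$ as many strips of type $i^*$ as fit. The dual constraint for the resulting vector gives

$$\bar u\cdot b+\rho^*(1-\hat h\cdot b)\le1+\bar u_{i^*}\le1+2/t.$$

If there is no low type, the left-hand side is at most 1. Hence $R(c,\rho)\le1+2/t$. Finally, (4) gives $\bar u\cdot Z\le c\cdot Z+1/t\le1+3/t$. □

### 3.4 The best possible ratios

The preceding propositions give matching upper and lower bounds.

**Theorem 8** *Let $0<\varepsilon<1$, and let profits be nonnegative.*

*(a) Every instance satisfies $z^{\rm ML^+}_{\rm LP}\le3z^*$. Moreover, every layout has a system $\mathcal F$ of $(m+1)^{O(1/\varepsilon^2)}$ valid inequalities such that, for all profits,*

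$$z^{\mathcal F}_{\rm LP}\le\min\big\{3z^*,\ 2z^{\rm PM}_{\rm LP},\ (2+\varepsilon)z^{\rm SM}_{\rm LP}\big\}.$$

*(b) For infinitely many $n$, there is a layout with $n$ items and unit demands that has the following property. For every admissible $\mathcal F$ with*

$$|\mathcal F|<\tfrac14\exp\big(\varepsilon^2(n-2)/4096\big),$$

*some profit vector gives $z^{\mathcal F}_{\rm LP}>(3-\varepsilon)z^*$, and some profit vector gives*

$$z^{\mathcal F}_{\rm LP}>(2-\varepsilon)z^{\rm PM}_{\rm LP}\ge(2-\varepsilon)z^{\rm SM}_{\rm LP}.$$

*Proof* For (a), take (6) together with $\mathcal F_t$ for $t=\lceil6/\varepsilon\rceil$. Apply Propositions 6 and 7 and the inequality $z^{\rm ML}_{\rm LP}\le2z^{\rm PM}_{\rm LP}$ of [10].

For (b), apply Proposition 2 with $t=\lceil15/\varepsilon\rceil\le16/\varepsilon$ and any $r\ge1$. Then $r=(n-2)/(16t^2)\ge\varepsilon^2(n-2)/4096$, and $3(t-2)/(t+3)>3-\varepsilon$. The last inequality in (b) is $z^{\rm SM}_{\rm LP}\le z^{\rm PM}_{\rm LP}$ from [10]. □

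For fixed $\varepsilon$, the exponent in (b) has the right order in $n$, by a standard net argument. Let $\|u\|$ be the maximum of $\sum_{j\in J}|u_j|$ over the sets $J$ that can be cut. This is a norm on $\mathbb R^n$, so for $0<\delta<1$ its unit sphere has a $\delta$-net with at most $(1+2/\delta)^n$ points. For each net point $u$, add the valid inequality $\sum_j|u_j|\sum_kx_{jk}\le1$. The worst ratio $\Gamma$ to $z^*$ then satisfies $\Gamma\le1+\delta\Gamma$, so $\Gamma\le1/(1-\delta)$.

We close with two examples showing that Proposition 6 needs both (5) and (6).

**Example 1** Consider the instance of [10, Example 3], with $H=W=2K$ and four square items of side $K+1$ and profit 1. Here $z^*=1$. The point with nonzero entries

$$x_{11}=x_{33}=\frac K{K+1},\qquad x_{21}=x_{43}=\frac{K(K-1)}{(K+1)^2}$$

lies in $\mathcal P_{\rm ML}$, and its value tends to 4 as $K\to\infty$. Thus (6) cannot be omitted.

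**Example 2** Let $K\ge3$, $W=2K$ and $H=3K$. Items 1 and 2 have width 1 and height $3K$. Items $3,\dots,8$ are squares of side $K+1$. Item 1 has profit 0, and the others have profit 1. A level holds at most one square, at most two levels fit, and only one level fits if item 2 is cut. Hence $z^*=2$.

Put $x_{11}=1/(2K-1)$, $x_{21}=1$ and $\vartheta=K(1-x_{11})/(K+1)$, and set

$$x_{33}=x_{55}=x_{77}=\vartheta,\qquad x_{43}=x_{65}=x_{87}=\vartheta\,\frac{K-1}{K+1}.$$

This point satisfies (2)–(4) and (6), and its value tends to 7. Thus LM with (6) alone has integrality gap at least $7/2$, so the inequalities (5) of Kang et al. are needed too. Setting $x_{11}=x_{21}=0$ instead gives a point feasible for the LP-relaxation of ML$^+$ whose value tends to $6=3z^*$.

## 4 Conclusion

We have determined what profit-independent inequalities in the original variables can achieve for the level packing model in the worst case. With subexponentially many of them, the best constant ratio to the integer optimum is 3, and ML needs only one more inequality to attain it. The limiting ratio to both pattern-based bounds is 2. For each fixed target strictly between 1 and 3, the worst-case number of inequalities needed to reach that integrality gap is $2^{\Theta(n)}$. A small model with a gap below 3 must therefore use additional variables or take the profits into account.

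Two quantitative questions remain open. One is the exact dependence on $\varepsilon$ of the exponent in Theorem 8(b). The other is the smallest number of inequalities that gives the ratio $2+\varepsilon$ to the staged pattern bound.

## References

1. Bienstock, D.: Approximate formulations for 0–1 knapsack sets. Oper. Res. Lett. **36**, 317–320 (2008)
2. Caprara, A., Monaci, M.: On the two-dimensional knapsack problem. Oper. Res. Lett. **32**(1), 5–14 (2004)
3. Chen, R., Günlük, O., Lodi, A.: Recovering Dantzig–Wolfe bounds by cutting planes. arXiv:2301.13149 (2023)
4. Coffman, E.G., Garey, M.R., Johnson, D.S., Tarjan, R.E.: Performance bounds for level-oriented two-dimensional packing algorithms. SIAM J. Comput. **9**(4), 808–826 (1980)
5. Dantzig, G.B.: Discrete-variable extremum problems. Oper. Res. **5**(2), 266–288 (1957)
6. Faenza, Y., Sanità, L.: On the existence of compact ε-approximated formulations for knapsack in the original space. arXiv:1503.04717 (2015)
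7. Fekete, S.P., Schepers, J.: A general framework for bounds for higher-dimensional orthogonal packing problems. arXiv:cs/0402044 (2004)
8. Gilmore, P.C., Gomory, R.E.: Multistage cutting stock problems of two and more dimensions. Oper. Res. **13**(1), 94–120 (1965)
9. Iori, M., de Lima, V.L., Martello, S., Miyazawa, F.K., Monaci, M.: Exact solution techniques for two-dimensional cutting and packing. Eur. J. Oper. Res. **289**(2), 399–415 (2021) (background survey)
10. Kang, S., Kim, J., Joung, S., Lee, K.: Theoretical analysis of integer programming models for the two-dimensional two-staged knapsack problem. Optim. Lett. (2024). https://doi.org/10.1007/s11590-024-02164-3
11. Lodi, A., Monaci, M.: Integer linear programming models for 2-staged two-dimensional knapsack problems. Math. Program. **94**(2–3), 257–278 (2003)
12. Mrad, M., Meftahi, I., Haouari, M.: A branch-and-price algorithm for the two-stage guillotine cutting stock problem. J. Oper. Res. Soc. **64**(5), 629–637 (2013)
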